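# Multi-user Multi-armed Bandits with Non-zero Rewards on Collision: Minimax Regret without Sensing or Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncoordinated spectrum access is studied in a multi-user multi-armed bandit (MAB) model where the mean reward of a user is an arbitrary non-increasing function of the number of users on its channel. This function may differ across users, channels and rounds. The users may outnumber the channels, have no labels, know only an upper bound $N$ on their number, and observe only their own rewards. No separation between reward levels is assumed. The minimax regret is shown to be governed by the ratio $\kappa$ between the largest and the smallest sensitivity of a user to interference. For stochastic rewards it is of order $(\kappa T)^{2/3}$ over a horizon $T\ge\kappa^2$, up to factors polynomial in the system size and $\log T$. If the users share a random seed, the same rate is optimal against adversarial rewards, even for a non-oblivious adversary. If they share only a clock, the minimax regret against an oblivious adversary is $T^{1-\Theta(1/N)}$, and the lower bound holds even for user-independent rewards.

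## I. Introduction

Radios that transmit on the same channel often obtain reduced rates rather than nothing. The reduction depends on the user, the channel and the time, and a radio that measures only its own rate cannot tell interference from a poor channel. We ask how closely such radios can approach the best joint channel assignment without a controller or a control channel.

Most work on multi-user MABs assumes that a collision destroys the reward; see [2], [3] and the survey [4]. For adversarial rewards and observed collisions, Alatur, Levy and Krause [5] obtained regret of order $T^{2/3}$. Bubeck, Li, Peres and Sellke [6] obtained $T^{1-1/(2K)}$ for $K$ users who do not observe collisions. They suggested that the exponent might have to deteriorate with $K$ when there is no shared randomness. Gan [7] recently disproved this by achieving $\sqrt T$, up to logarithms. His protocol uses the fact that a positive reward certifies the absence of a collision.

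Much less is known when collisions leave non-zero rewards. Bande and Veeravalli [1] treated stochastic, user-independent rewards whose means at different occupancies are well separated. Shi and Shen [9] used coding across a gap between the means with and without collision. Magesh and Veeravalli [8], building on [10], obtained instance-dependent regret $O(\log^{1+\delta}T)$ for stochastic user-dependent rewards. They assume labelled users and a unique optimum, and their users infer occupancy from the reward level. The problem posed at the end of [1] combines user-dependent rewards, more users than channels and no communication, in both the stochastic and the adversarial setting. To our knowledge, with non-zero rewards on collision, neither the stochastic minimax rate nor any sub-linear adversarial guarantee was known.

We address this problem without sensing, labels or separability. Some condition is needed, because a user that feels no interference can never learn that it harms others. We assume only that the users' sensitivities to interference are within a factor $\kappa$ of each other. Their common scale is unknown, may change in every round, and may be zero. For $\kappa\le\sqrt T$, the minimax regret is as follows.

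| Rewards | Shared random seed | Shared clock only |
|---|---|---|
| Stochastic | $\tilde\Theta((\kappa T)^{2/3})$ | $\tilde\Theta((\kappa T)^{2/3})$ |
| Oblivious adversary | $\tilde\Theta((\kappa T)^{2/3})$ | $T^{1-\Theta(1/N)}$ for fixed $\kappa$ |
| Non-oblivious adversary | $\tilde\Theta((\kappa T)^{2/3})$ | linear in general [6] |

The first five entries are Theorems 1–5. A central controller achieves order $\sqrt T$ by semi-bandit methods [11], so decentralization costs a power of $T$ even for stochastic rewards. The deterioration with the number of users suggested in [6] also turns out to occur once collisions leave non-zero rewards.

Our main algorithm decodes nothing beyond a list of names. Deliberate interference gives each user an unbiased estimate of its own sensitivity multiplied by the outcome of a comparison with another user's state. These estimates enter the learning updates directly. Disagreement is therefore corrected at a speed proportional to the harm it causes, although no user knows that speed.

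Several ingredients come from earlier work. Signalling by collisions appears in [3]. The principle that an adversary who blocks the signal also forfeits regret is central to [7]. Sign-based consensus through an exact penalty is studied in [12], and computing over a channel without decoding the inputs in [13]. We also use classical delta modulation, the standard reduction of comparison to prefix equality, and correlated sampling [14]. We remove seeds by Newman's argument [15], as do [6] and [7].

## II. System Model and Notation

There are $M\ge2$ channels and $K$ users, where $2\le K\le N$. The users know $M$, $N$ and $T$, but not $K$. They share a clock and run the same algorithm with independent private coins. A *shared seed*, when available, gives all users the same fresh random variables in each round. Channel indices are cyclic, so $M+1$ means $1$.

For an assignment $a=(a^1,\dots,a^K)\in[M]^K$, let $f_a(m)$ be the number of users on channel $m$. In round $t$, user $k$ has mean reward $g^k_t(m,n)\in[0,1]$ on channel $m$ when $n$ users occupy it. This mean is non-increasing in $n$.

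If the users play $a_t$, user $k$ observes only a reward $Y^k_t\in[0,1]$ with mean $g^k_t(a^k_t,f_{a_t}(a^k_t))$. Given the past, $g_t$ and $a_t$, the rewards are independent across users. Each user replaces its observation by a private Bernoulli draw with that value as its mean, so we take $Y^k_t\in\{0,1\}$. The system reward and the regret are
$$W_t(a)=\sum_k g^k_t(a^k,f_a(a^k)),\qquad R(T)=\max_a\sum_{t=1}^T\big(W_t(a)-W_t(a_t)\big).$$

We split the mean as $g^k_t(m,n)=v^k_t(m)+h^k_t(m,n)$, where $v^k_t(m)=g^k_t(m,K)$ and $h^k_t\ge0$. The *sensitivity* of user $k$ and the *imbalance* at level $\kappa\ge1$ are
$$s^k_t=\sum_m h^k_t(m,1),\qquad D_\kappa=\sum_t\Big(\max_k s^k_t-\kappa\min_k s^k_t\Big)_+ .$$
The rewards are *$\kappa$-balanced* if $D_\kappa=0$. User-independent rewards are always $1$-balanced. If every user has two occupancies on some channel whose means differ by at least $\varepsilon$, the rewards are $(M/\varepsilon)$-balanced. Our algorithms take $\kappa$ as an input, rounded up to an integer.

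The notation $\tilde O$ hides factors polynomial in $N$, $M$ and $\log T$, and in $\log(1/\delta)$ when a failure probability $\delta$ is present.

### A. Stochastic setting

The means $g_t=g$ are unknown and do not depend on $t$.

### B. Adversarial setting

An *oblivious* adversary fixes $g_1,\dots,g_T$ in advance, knowing the algorithm. A *non-oblivious* adversary chooses $g_t$ knowing everything that happened before round $t$, including past coins and past portions of the seed. We write $\mathbb E_t$ for expectation given this past and $g_t$.

## III. Adversarial Setting with a Shared Seed

We first describe the signalling method, and then the algorithm and its analysis. Set
$$A=M(N+1)^3,\qquad \lambda=A\kappa,\qquad \gamma=\kappa^{2/3}T^{-1/3},\qquad \eta=\kappa^{-4/3}T^{-1/3}.$$
Each user draws a uniform *name* $\sigma_k\in[L]$, where $L=\lceil2N^2/\delta\rceil$.

### A. Signalling through interference

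In a *signalling round*, each user $k$ sends a binary word $z_k$ as follows. The seed supplies a uniform channel $m$ and a uniform $U\in[0,1]$. Given $U$, it supplies independent Bernoulli($U$) bits $\chi_0$ and $\chi(\sigma,z)$, one for each name and word. User $k$ plays $m$ if $\chi(\sigma_k,z_k)=1$, and $m+1$ otherwise. For every $\sigma\ne\sigma_k$ and every word $z$, it can then compute
$$X_k(\sigma,z)=A\,\chi(\sigma_k,z_k)\,\big(\chi_0-\chi(\sigma,z)\big)\,Y^k_t .$$

**Lemma 1.** Suppose the names are distinct. There is a number $\beta^k_t\in[s^k_t,As^k_t]$, determined by $g^k_t$, with the following property. In a signalling round, $X_k(\sigma,z)$ has conditional mean $\beta^k_t$ if a user named $\sigma$ sends $z$, and mean zero otherwise.

*Proof.* If no user named $\sigma$ sends $z$, then given $U$ the bits $\chi_0$ and $\chi(\sigma,z)$ have equal means and are independent of the other factors.

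Otherwise, condition on $m$, on $U$, and on exactly $n-1$ of the remaining $K-2$ users playing $m$. The mean is then $AU^2(1-U)\big(g^k_t(m,n)-g^k_t(m,n+1)\big)$. Averaging gives
$$\beta^k_t=\frac AM\sum_m\sum_{n=1}^{K-1}c_n\big(g^k_t(m,n)-g^k_t(m,n+1)\big),$$
where
$$c_n=\binom{K-2}{n-1}\int_0^1U^{n+1}(1-U)^{K-n}\,dU=\frac{n(n+1)(K-n)}{(K-1)K(K+1)(K+2)}.$$
We have $(N+1)^{-3}\le c_n\le1$. The differences are non-negative and sum to $s^k_t$. ∎

### B. Algorithm

The term $v^k_t$ may fluctuate by order one, while information travels between users only at a speed proportional to their sensitivities. We therefore use three kinds of learners. A private distribution $q^k$ follows $v^k_t$, a distribution $p$ on assignments serves as a common plan, and a distribution $y^k$ lies between the two.

User $k$ charges itself for the distance between $q^k$ and $y^k$. Every user charges it, in proportion to that user's own sensitivity, for the distance between $y^k$ and the plan. The plan then depends only on quantities that drift slowly enough to be tracked.

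*State.* A user is *asleep* until it has learned the list of names. Awake users index all users by increasing name. User $k$ holds:

- integer *counters* $H^k(m,n)$ and $Z^k(j,m)$, for $m\in[M]$ and $n,j\in[N]$;
- an integer *copy* of each counter of every other user;
- a vector $Q^k\in\mathbb R^M$ and a distribution $q^k$ on $[M]$.

Initially $q^k$ is uniform. All the other quantities are zero, and remain zero while the user sleeps. The true counters define
$$
\begin{aligned}
p(a)&\propto\exp\Big(\eta\Big[\sum_jH^j(a^j,f_a(a^j))+\sum_{j,k}Z^j(k,a^k)\Big]\Big),\\
y^k(m)&\propto\exp\Big(\eta\Big[Q^k(m)-\sum_jZ^j(k,m)\Big]\Big).
\end{aligned}\tag{1}
$$
Let $x^k$ be the law of $a^k$ under $p$. Let $\hat p^k,\hat x^k,\hat y^k$ be the same objects computed from user $k$'s own counters and its copies. With coordinatewise signs and $\operatorname{sgn}0=0$, put
$$u^k=\operatorname{sgn}(q^k-\hat y^k),\qquad w^k=\operatorname{sgn}(\hat y^k-\hat x^k).$$
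A sleeping user has $w^k=0$.

The counters and the entries of $w^k$ form the user's $(2N+1)M$ *registers*. All registers and copies will have absolute value at most $2\lambda AT$. Let $\ell=\lceil\log_2(2\lambda AT)\rceil+2$. We encode an integer $c$ by the $\ell$ binary digits $c_1\cdots c_\ell$ of $c+2^{\ell-1}$, most significant first.

*Rounds.* The seed selects at most one of the following *tests*. Each individual test has probability $\gamma$.

- *Crowd test $m$*, for $m\in[M]$: every user plays $m$.
- *Pilot test*: a signalling round in which every user sends the empty word $\varnothing$.
- *Comparison test*, one for each register index and each $i\in[\ell]$: a signalling round in which every user sends the first $i$ digits of that register.

Sleeping users take part in all tests. A round without a test is a *data round*. We may assume that $\kappa\le\sqrt T$ and that the test probabilities sum to at most one, since otherwise the bound we prove is trivial. Their sum is then $\tilde O(\gamma)$.

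*Estimates.* The following quantities are zero outside the rounds named. The last three are used only by awake users.

- In crowd test $m$, $V^k$ is $Y^k_t$ times the $m$th unit vector.
- In a pilot test, $P^k=X_k(\sigma_j,\varnothing)$, where $j$ is the first user other than $k$.
- In a pilot test with channel $m$, suppose user $k$ plays $m$. It computes the occupancy $n'$ from the names and the seed. For $n\le K$, let $G^k(m,n)$ be an unbiased rounding to an adjacent integer of
$$\frac{MK(K+1)}{n'}\,Y^k_t\,\big(\mathbf 1\{n'=n\}-\mathbf 1\{n'=K\}\big).$$
- Let $c$ be a register of user $j\ne k$, and let $d$ be an integer held by $k$. In the comparison test for that register and position $i$,
$$C_k(c,d)=(1-2d_i)\,X_k\big(\sigma_j,\ d_1\cdots d_{i-1}(1-d_i)\big).$$

In data rounds, the seed supplies independent standard exponential variables $E_a$ for all assignments $a$ of at most $N$ users. For a distribution $p'$ on assignments, $\phi(p')=\arg\min_aE_a/p'(a)$ has law $p'$. Finally, let $\Lambda=\log(8NL/\delta)$ and $\theta=2A\sqrt{\gamma T\Lambda}+4A\Lambda$.

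**Algorithm 1** (user $k$, one round). All updates use the state at the start of the round.

1. In a test, play as prescribed. In a data round, play a channel with law $q^k$. If awake, use private coins to couple this channel maximally with the $k$th coordinate of $\phi(\hat p^k)$, which has law $\hat x^k$.
2. If awake:
   - add $G^k(m,n)$ to $H^k(m,n)$;
   - add $C_k(w^j(m),0)$ to $Z^k(j,m)$ for each user $j\ne k$, and add $P^kw^k(m)$ to $Z^k(k,m)$;
   - add $2\lambda\,C_k(c,\hat c)$ to the copy $\hat c$ of each counter $c$;
   - add $N\lambda P^ku^k$ to $Q^k$.
3. Replace $q^k$ by the Euclidean projection of $q^k+\eta(V^k-\mathrm dQ^k)$ onto the simplex. Here $\mathrm d$ denotes the increment in this round.
4. If asleep in a pilot test, add $X_k(\sigma,\varnothing)$ to a score for each $\sigma\ne\sigma_k$. Scores start at zero. Wake when some score exceeds $3\theta$, and take as the list $\sigma_k$ together with all names whose scores exceed $\theta$. If this list would have more than $N$ names, stay asleep.

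### C. Analysis

#### 1) Discovery of the users

**Lemma 2.** With probability at least $1-\delta/2$, the names are distinct, every user that wakes has the correct list, and for every $k$,
$$\sum_{t:\ k\text{ asleep at the start of }t}\beta^k_t=\tilde O\big(\sqrt{T/\gamma}\big).$$

*Proof.* Two names coincide with probability at most $\delta/4$. Assume they are distinct. By Lemma 1, while $k$ sleeps, its score for another user's name has drift $\gamma\beta^k_t$, and its score for an unused name has drift zero. The increments are bounded by $A$ and have conditional variance at most $\gamma A^2$. By Freedman's inequality (see the Appendix), with probability at least $1-\delta/4$ every score stays within $\theta$ of its accumulated drift.

On this event, unused names never score above $\theta$. All the other users' names have the same accumulated drift. If one of their scores exceeds $3\theta$, this drift exceeds $2\theta$, so all their scores exceed $\theta$.

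While no score exceeds $3\theta$, the drift is at most $4\theta$. Including the waking round, the displayed sum is at most $4\theta/\gamma+AM$. Since $\gamma T\ge1$, we have $\theta=\tilde O(\sqrt{\gamma T})$. ∎

From now on we condition on distinct names and analyze the process in which a waking user is handed the correct list. It agrees with the real process on the event of Lemma 2.

Let $b^k=\beta^k_t$ if $k$ is awake, and $b^k=0$ otherwise. Put $B=\sum_kb^k$ and $\Delta_t=(\max_j\beta^j_t-\lambda\min_kb^k)_+$. For every $k$,
$$\max_j\beta^j_t\le\lambda b^k+\Delta_t,\qquad B\le N\lambda b^k+N\Delta_t.\tag{2}$$

We next compute the drifts. The word queried in $C_k(c,d)$ is the word sent exactly when $i$ is the first position at which $c$ and $d$ differ. In that case $1-2d_i=\operatorname{sgn}(c-d)$.

Given a pilot test, the probability that its channel is $m$, that $k$ plays $m$, and that the occupancy is $n$ equals
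$$\frac1M\binom{K-1}{n-1}\int_0^1U^n(1-U)^{K-n}\,dU=\frac{n}{MK(K+1)}.$$
Together with Lemma 1, these two facts give
$$
\begin{aligned}
\mathbb E_tV^k&=\gamma v^k_t, &\quad \mathbb E_t\,\mathrm dH^k(m,n)&=\gamma h^k_t(m,n)\mathbf 1\{k\text{ awake}\},\\
\mathbb E_t\,\mathrm dQ^k&=\gamma N\lambda b^ku^k, & \mathbb E_t\,\mathrm dZ^j(k,m)&=\gamma b^jw^k(m),
\end{aligned}\tag{3}
$$
and, for user $k$'s copy $\hat c$ of a counter $c$,
$$\mathbb E_t\,\mathrm d\hat c=2\gamma\lambda b^k\operatorname{sgn}(c-\hat c).\tag{4}$$

We measure the error of user $k$'s copies by $\epsilon^k=\sum_c\min\{1,\eta|c-\hat c|\}$, which is always $\tilde O(1)$. Each counter occurs at most once in each exponent of (1). Lemma 7 in the Appendix therefore gives
$$\Pr\big(\phi(\hat p^k)\ne\phi(p)\big)\le2\epsilon^k,\qquad\|\hat x^k-x^k\|_1\le4\epsilon^k,\qquad\|\hat y^k-y^k\|_1\le4\epsilon^k.\tag{5}$$

#### 2) Regret of the learners

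The distribution $q^k$ performs projected gradient ascent with gain vector $V^k-\mathrm dQ^k$. The distributions $y^k$ and $p$ are exponential weights, whose gain vectors are the increments of the brackets in (1).

Fix an assignment $a_*$. For each of these $2K+1$ learners, take its round-$t$ gain at $a_*$ (or at $a^k_*$) minus its average gain under its current distribution. Let $r_t$ be the sum of these differences. It is zero in data rounds and has absolute value $\tilde O(\kappa)$ in tests. If $\nu$ is the number of tests, the standard bounds in the Appendix give, on every sample path,
$$\sum_tr_t\le\tilde O(1/\eta+\eta\kappa^2\nu).\tag{6}$$

Let $\rho_t=W_t(a_*)-\mathbb E_t[W_t(a_t)\mid\text{data round}]$.

**Lemma 3.** In every round,
$$\rho_t\le\frac{\mathbb E_tr_t}{\gamma}+14N\sum_k\lambda b^k\epsilon^k+\tilde O(\Delta_t).$$

*Proof.* Write $h(a)=\sum_kh^k_t(a^k,f_a(a^k))$, and let $h'(a)$ be the same sum over awake users. Insert (3) into $\mathbb E_tr_t$. The terms $u^k(a^k_*)$ cancel between $q^k$ and $y^k$, and the terms $w^k(a^k_*)$ cancel between $y^k$ and $p$. Hence
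$$
\begin{aligned}
\frac{\mathbb E_tr_t}{\gamma}={}&\sum_k\big(v^k_t(a^k_*)-\langle v^k_t,q^k\rangle\big)+h'(a_*)-\mathbb E_{a\sim p}h'(a)\\
&+\sum_k\big(N\lambda b^k\langle u^k,q^k-y^k\rangle+B\langle w^k,y^k-x^k\rangle\big).
\end{aligned}
$$
In a data round, $a^k_t$ has law exactly $q^k$. Thus $\rho_t$ contains the same $v$-terms, and
$$\rho_t-\frac{\mathbb E_tr_t}{\gamma}=I-\sum_k\big(N\lambda b^k\langle u^k,q^k-y^k\rangle+B\langle w^k,y^k-x^k\rangle\big),\tag{7}$$
where
$$I=h(a_*)-h'(a_*)+\mathbb E_{a\sim p}h'(a)-\mathbb E_t[h(a_t)\mid\text{data round}].$$

Put $d^k_1=\|q^k-\hat y^k\|_1$ and $d^k_2=\|\hat y^k-\hat x^k\|_1$. We claim that
$$I\le N\Delta_t+B\sum_k(d^k_1+d^k_2+2\epsilon^k).$$
If some user sleeps, then $\Delta_t=\max_j\beta^j_t$, and $I\le\sum_ks^k_t\le N\Delta_t$. If all are awake, then $h=h'$ takes values in $[0,B]$, so $I\le B\Pr(a_t\ne\phi(p))$. User $k$ departs from $\phi(\hat p^k)$ with probability $\frac12\|q^k-\hat x^k\|_1\le d^k_1+d^k_2$. The claim follows from (5).

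By (5) and the definitions of the signs,
$$\langle u^k,q^k-y^k\rangle\ge d^k_1-4\epsilon^k,\qquad\langle w^k,y^k-x^k\rangle\ge d^k_2-8\epsilon^k.$$
The right side of (7) is therefore at most
$$N\Delta_t+\sum_k\big((B-N\lambda b^k)d^k_1+(10B+4N\lambda b^k)\epsilon^k\big).$$
Now apply (2), together with $d^k_1\le2$ and $\epsilon^k=\tilde O(1)$. ∎

#### 3) Regret due to the copies

In Lemma 3, the error $\epsilon^k$ is weighted by $\lambda b^k$. By (4), the error is also corrected at a speed proportional to $\lambda b^k$. For this reason no lower bound on the sensitivities is needed.

**Lemma 4.** There are adapted random variables $r'_t$, zero in data rounds and of absolute value $\tilde O(\kappa)$ in tests, such that
$$\sum_tr'_t\le\tilde O(\eta\kappa^2\nu)\quad\text{on every path},\qquad\sum_k\lambda b^k\epsilon^k\le\frac{\mathbb E_tr'_t}{\gamma}+\tilde O(\Delta_t).$$

*Proof.* Define $\psi$ by $\psi(0)=0$ and $\psi'(e)=\operatorname{sgn}(e)\min\{1,\eta|e|\}$. Then $\psi\ge0$, and $\psi'$ is $\eta$-Lipschitz. For each copy let $e=c-\hat c$, and let $r'_t=-\sum\psi'(e)\,\mathrm de$, summed over all copies of all users. We have
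$$-\psi'(e)\,\mathrm de\le\psi(e)-\psi(e+\mathrm de)+\tfrac\eta2(\mathrm de)^2.$$
Each $e$ starts at zero and changes only in tests, by $\tilde O(\kappa)$. Telescoping proves the first bound.

By (2) and (3), every counter satisfies $|\mathbb E_t\,\mathrm dc|\le\gamma(\lambda b^k+\Delta_t)$. For a copy held by $k$, (4) then gives
$$\mathbb E_t[-\psi'(e)\,\mathrm de]\ge\gamma(\lambda b^k-\Delta_t)\min\{1,\eta|e|\}.$$
Summing over the copies proves the second bound. ∎

#### 4) Main result

**Theorem 1.** Suppose the users run Algorithm 1 with a shared seed. Against every non-oblivious adversary, with probability at least $1-\delta$,
$$R(T)\le\tilde O\big((\kappa T)^{2/3}+D_\kappa\big).$$
In particular, $\delta=1/T$ gives $\mathbb E[R(T)]\le\tilde O((\kappa T)^{2/3})$ for $\kappa$-balanced rewards.

*Proof.* Let
$$\Xi_t=W_t(a_*)-W_t(a_t)-(r_t+14Nr'_t)/\gamma .$$
Tests have total probability $\tilde O(\gamma)$. Lemmas 3 and 4 therefore give $\mathbb E_t\Xi_t\le\tilde O(\gamma+\Delta_t)$. Also $|\Xi_t|=\tilde O(\kappa/\gamma)$ and $\mathbb E_t\Xi_t^2=\tilde O(\kappa^2/\gamma)$.

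Apply Freedman's inequality to $\Xi_t$ for each of the at most $M^N$ choices of $a_*$, and to the test indicators. With probability at least $1-\delta/2$, we obtain $\nu=\tilde O(\gamma T)$ and, using (6) and Lemma 4,
$$R(T)\le\tilde O\Big(\gamma T+\frac1{\gamma\eta}+\eta\kappa^2T+\kappa\sqrt{T/\gamma}+\sum_t\Delta_t\Big).$$
Each of the first four terms equals $(\kappa T)^{2/3}$.

It remains to bound the last sum. When all users are awake, Lemma 1 gives $\Delta_t\le A(\max_js^j_t-\kappa\min_js^j_t)_+$. When user $k$ sleeps,
$$\Delta_t\le A\max_js^j_t\le A\kappa\beta^k_t+A\big(\max_js^j_t-\kappa\min_js^j_t\big)_+.$$
By Lemma 2, $\sum_t\Delta_t\le AD_\kappa+\tilde O(\kappa\sqrt{T/\gamma})$. ∎

## IV. Stochastic Setting

We now show that stochastic rewards need no shared seed, and that the rate of Theorem 1 is optimal in both $T$ and $\kappa$.

### A. Upper bound

**Theorem 2.** There is an algorithm using only the clock and private coins such that $\mathbb E[R(T)]\le\tilde O((\kappa T)^{2/3})$ for every $\kappa$-balanced stochastic instance.

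*Proof.* For each $K$, divide the space of means into cubes of side $T^{-2}$. Choose one balanced instance from each cube that contains one. The resulting set $\mathcal G$ has at most $N(T^2+1)^{N^2M}$ elements.

Apply Theorem 1 with $\delta=1/(2T|\mathcal G|)$. Note that $\log(1/\delta)$ is polynomial in $N$, $M$ and $\log T$. For a fixed instance, Markov's inequality shows that the failure probability conditional on the seed exceeds $1/T$ with probability at most $T\delta$. Hence some seed has conditional failure probability at most $1/T$ for all of $\mathcal G$.

Write this seed into Algorithm 1. The claimed bound then holds on $\mathcal G$, and Lemma 8 in the Appendix extends it to all balanced instances. ∎

### B. Lower bound

In the construction below, only user 1 can observe whether user 2 should give way. Passing on this single bit is expensive.

**Theorem 3.** Let $K,M\ge2$ and $\kappa\ge1$. For every algorithm, even one with labels, known $K$ and a shared seed, some $\kappa$-balanced stochastic instance has
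$$\mathbb E[R(T)]\ge\frac1{16}\min\Big\{\frac T4,\ \frac{(\kappa T)^{2/3}}{(4K)^{1/3}}\Big\}.$$

*Proof.* Let $\varepsilon=\min\{1/4,(\kappa^2/(4KT))^{1/3}\}$. Rewards are Bernoulli, and channels $m\ge3$ give zero. For $i\in\{0,1\}$, define instance $i$ by
$$
\begin{aligned}
g^1(1,n)&=\tfrac12+i\varepsilon\,\mathbf 1\{n=1\}, &\quad g^1(2,n)&=(1-i)\varepsilon\,\mathbf 1\{n=1\},\\
g^k(1,n)&=\tfrac12+\tfrac\varepsilon2\mathbf 1\{k=2\}, & g^k(2,n)&=\tfrac12-\tfrac\varepsilon\kappa\mathbf 1\{n=K\}\qquad(k\ge2).
\end{aligned}
$$
In both instances user 1 has sensitivity $\varepsilon$, and the others have sensitivity $\varepsilon/\kappa$.

In instance 0, it is optimal for everyone to play channel 1. Every round with user 2 elsewhere costs at least $\varepsilon/2$. In instance 1, it is optimal for user 1 to play channel 1 and the others channel 2. Every round with user 2 on channel 1 costs at least $\varepsilon/2$. In both instances, a round with everyone on channel 2 costs at least $1/2$.

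Suppose both expected regrets are at most $\varepsilon T/16$. Then the expected number of rounds with everyone on channel 2 is at most $\varepsilon T/8$. Let $P_i$ be the law of the execution in instance $i$, and let $P'_i$ be its law after deleting the term $\frac\varepsilon\kappa\mathbf 1\{n=K\}$. The divergence of Bernoulli($\frac12-x$) from Bernoulli($\frac12$) is at most $4x^2$. The chain rule gives
$$\mathrm{KL}(P_i\|P'_i)\le\frac{\varepsilon T}{8}\cdot K\cdot\frac{4\varepsilon^2}{\kappa^2}\le\frac18.$$
By Pinsker's inequality, $P_i$ and $P'_i$ are within total variation $1/4$.

Under $P'_0$ and $P'_1$, the law of user 2's reward depends only on its own channel, and in the same way. Its actions therefore have the same law under both. If $\pi_i$ is the expected fraction of rounds it spends on channel 1 under $P_i$, then $\pi_0-\pi_1\le1/2$. The two regrets thus sum to at least $\frac{\varepsilon T}{2}(1-\pi_0+\pi_1)\ge\varepsilon T/4$, a contradiction. ∎

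**Remark 1.** For $\kappa\ge\sqrt T$ this lower bound is linear in $T$. A restriction on the imbalance therefore cannot be dropped.

## V. Adversarial Setting without a Shared Seed

In this section the adversary is oblivious, and the users have only the clock and independent private coins.

### A. Lower bound

**Theorem 4.** Let $K\ge3$ and $M\ge2$. For every algorithm without a shared seed, even one with labels and known $K$, there is an oblivious sequence of user-independent rewards with
$$\mathbb E[R(T)]\ge\frac{T^{1-1/(K-1)}}{128K}.$$

*Proof.* Consider first the instance with $g(1,n)=\frac12$ and $g(m,n)=\frac12-\frac1{8K}$ for all $m\ge2$ and all $n$. There is no interference, so the users' trajectories are independent. Let $\pi^k_t$ be the probability that user $k$ is off channel 1 in round $t$. The expected regret is $\frac1{8K}\sum_{t,k}\pi^k_t$.

Put $x=(8T)^{-1/(K-1)}$, and call $t$ *quiet* if $\sum_k\pi^k_t\le x$. If fewer than $T/2$ rounds are quiet, the regret is at least $xT/(16K)$, which proves the bound.

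Otherwise, form a second instance by raising $g_t(1,1)$ to $1$ in the quiet rounds. The two executions can be coupled until the first quiet round in which exactly one user plays channel 1. By independence, the probability that such a round occurs is at most
$$\sum_{t\text{ quiet}}\sum_k\prod_{j\ne k}\pi^j_t\le Tx^{K-1}=\frac18.$$
The expected total reward in the second instance is therefore at most $KT/2+T/16$. Placing one user on channel 1 and the rest on channel 2 earns at least $KT/2+T/4-T/8$. The regret is at least $T/16$. ∎

### B. Algorithm

We now match the form of this exponent. Fix $N$, $M$ and $\kappa$. In the rest of the section, constants may depend on these three parameters, and $T$ is sufficiently large.

The users will agree on a privately drawn index into a public table of seeds. A one-way announcement of the index could be imitated by the adversary through the rewards. Each user therefore listens for an *echo* of its own private random choices, which an oblivious adversary cannot produce. The position of the echo encodes the index. A two-way exchange of a table index also appears in [7], where it relies on zero rewards on collision.

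Let $\tau=\lfloor T^{1/(110N)}\rfloor$. A *frame* consists of $F=\tau^{10}$ rounds, and an *epoch* consists of $\tau$ frames. There are $J=\lfloor T/F\rfloor$ complete frames. Set
$$\alpha=\tau^{-2},\qquad\zeta=\tau^{-4N-21},\qquad\mu=\zeta\tau^{-23},\qquad\theta'=\mu\zeta J/\tau^2.$$

**Lemma 5.** The following public objects exist.

1. Seeds $\omega_1,\dots,\omega_{\tau^3}$ for Algorithm 1 with horizon $\tau$, such that for every $\kappa$-balanced sequence of length $\tau$, all but a fraction $2\tau^{-1/2}$ of them are *good*. A seed is good if it gives expected regret at most $\tau^{3/4}$.
2. A colouring of the pairs $t<t'$ in $[F]$ by triples in $[\tau^3]\times[M]^2$, with the following property. Whenever $S,S'\subseteq[F]$ have size at least $F/\tau^3$ and $S$ lies entirely before $S'$, every colour occurs in $S\times S'$.

*Proof.* Use Theorem 1 with $\delta=1/\tau$, and fix a sequence. By Markov's inequality, a random seed has conditional failure probability above $\tau^{-1/2}$ with probability at most $\tau^{-1/2}$. Every other seed gives expected regret $\tilde O(\tau^{2/3})$. By Hoeffding's inequality, among $\tau^3$ independent seeds the exceptional fraction exceeds $2\tau^{-1/2}$ with probability at most $e^{-2\tau^2}$. The balanced sequences have a $\tau^{-2}$-net of size $e^{O(\tau\log\tau)}$, consisting of balanced sequences. A union bound and Lemma 8 prove part 1.

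A uniformly random colouring violates part 2 with probability at most $4^F\tau^3M^2\exp(-\tau^{11}/M^2)<1$. ∎

Each user draws a uniform *key* $\iota_k\in[\tau^3]$ once. Keys need not be distinct. The user keeps a score for every possible key, initially zero. It *knows* its own key and every key whose score has exceeded $\theta'$.

**Algorithm 2** (user $k$).

1. At the start of each epoch, begin a fresh run of Algorithm 1 with horizon $\tau$ and seed $\omega_\iota$, where $\iota$ is the smallest known key. Each step of this run selects the *base channel* for one frame. Feed back the reward from one privately and uniformly chosen round of that frame.
2. In each round $t$, with probability $\alpha$ play a uniform channel $\xi_t$. Otherwise play the base channel and set $\xi_t=0$.
3. In each frame, with probability $\mu$ act as an *echo*. Choose a pair $t<t'$ uniformly among those with a colour of the form $(\iota_k,m,m')$, and override step 2 in these two rounds. Play $m$ in round $t$. In round $t'$, play $m'$ if $Y^k_t=1$, and $m'+1$ otherwise.
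4. At the end of a frame in which the user was not an echo, consider each pair $t<t'$ with its colour $(\iota,m,m')$, and add to the score of $\iota$
$$\big(\mathbf 1\{\xi_t=m\}-\mathbf 1\{\xi_t=m+1\}\big)\,\mathbf 1\{\xi_{t'}=m'\}\,Y^k_{t'}.\tag{8}$$

### C. Analysis

#### 1) Agreement on a key

Call a frame *loud* if the average of $\max_ks^k_t$ over its rounds exceeds $\tau^{-2}$.

**Lemma 6.** For $\kappa$-balanced rewards, the following hold with probability at least $1-1/T$. No user ever knows a key that nobody drew. After more than $2J/\tau^2$ loud frames, every user knows every drawn key.

*Proof.* Fix a user $k$ and a frame. Condition on the past, the keys and all base channels.

If there is no echo, the rounds of the frame are independent, so every term (8) has mean zero. If $k$ is an echo, its scores do not change.

Suppose that $j\ne k$ is the only echo and that it chooses $(t,t')$, with colour $(\iota_j,m,m')$. The only dependence between rounds is that of $t'$ on $t$, so all other pairs still contribute mean zero. The pair $(t,t')$ has mean $(\alpha/M)^2dd'$, where:

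- $d$ is the decrease in $j$'s mean reward in round $t$ when $k$ moves from $m+1$ to $m$;
- $d'$ is the decrease in $k$'s mean reward on $m'$ in round $t'$ when $j$ moves from $m'+1$ to $m'$.

Each number from $0$ to $K-2$ of remaining users on a given channel has probability at least $(\alpha/M)^{K-2}$. By monotonicity, the mean is therefore at least
$$(\alpha/M)^{2K-2}\,h^j_t(m,1)\,h^k_{t'}(m',1)\ge0.\tag{9}$$

Since sensitivities are at most $M$, a loud frame has at least $F/(2M\tau^2)$ rounds with maximal sensitivity at least $\tau^{-2}/2$. In each such round, balance gives every user $i$ a channel $m$ with $h^i_t(m,1)\ge1/(2\kappa M\tau^2)$.

Split these rounds into an earlier and a later half. By pigeonholing, the earlier half has a subset $S$ on which one channel $m$ works for $j$, and the later half has a subset $S'$ on which one channel $m'$ works for $k$. Both can be taken of size at least $F/\tau^3$.

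By Lemma 5, some pair in $S\times S'$ has colour $(\iota_j,m,m')$. The probability that $j$ is the only echo and picks this pair is at least $\mu/F^2$. By (9), the single-echo cases thus contribute $\Omega(\mu\tau^{-4N-20})\ge\mu\zeta$ to the drift of the score of $\iota_j$ in a loud frame.

Two or more echoes occur with probability at most $N^2\mu^2$, and a score changes by at most $F^2$ per frame. Over all frames, these cases alter the accumulated drift by at most $N^2\mu^2F^2J=N^2\theta'/\tau\le\theta'/2$.

By Azuma's inequality, with probability at least $1-1/T$ every score stays within $O(F^2\sqrt{J\log T})$ of its accumulated drift. This is at most $\theta'/2$, because
$$\frac{\theta'}{F^2\sqrt J}=\tau^{-8N-87}\sqrt J\ge\tau^{47N-92}\ge\tau^2.$$
An undrawn key therefore never scores above $\theta'$. After more than $2J/\tau^2$ loud frames, the key of every other user scores above $2\theta'-\theta'=\theta'$. ∎

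#### 2) Main result

**Theorem 5.** For every oblivious $\kappa$-balanced sequence, Algorithm 2 satisfies
$$\mathbb E[R(T)]=O\big(T^{1-1/(440N)}\big).$$

*Proof.* The best assignment is fixed in advance, so we may bound the regret against it epoch by epoch.

For a complete epoch, let $\bar g$ be the length-$\tau$ sequence obtained by averaging the means over each frame. It is monotone and $\kappa$-balanced. Let $\bar g^{(k)}$ be the sequence in which user $k$ has mean $\bar g^k(m,K)$ at every occupancy, and all other users have mean zero. This sequence is also balanced.

These $K+1$ sequences do not depend on the keys. By Lemma 5, with probability $1-O(\tau^{-1/2})$ every drawn key indexes a seed that is good for all of them. Assume this is so, and condition on the past at the start of the epoch.

Exploration and echoes change the expected system reward by $O(\tau^{-2})$ per round. In each frame, the rewards fed back are within total variation $O(\tau^{-2})$ of independent Bernoulli variables with the means given by $\bar g$ at the base channels. Except with probability $O(1/\tau)$, the runs of Algorithm 1 can thus be coupled with runs on $\bar g$. There are three cases.

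*Case 1: more than $2J/\tau^2$ loud frames precede the epoch.* By Lemma 6, except on a past event of probability at most $1/T$, all users use the seed of the smallest drawn key. This seed is good for $\bar g$, so the expected regret is $O(\tau^{-1/4})$ per round.

*Case 2: the epoch contains no loud frame.* The users may hold different seeds. However, user $k$'s means in $\bar g$ are within $\tau^{-2}$ of its means in $\bar g^{(k)}$. Except with probability $O(1/\tau)$, its run can therefore be coupled with its run on $\bar g^{(k)}$, which does not depend on the other users. Its seed is good for $\bar g^{(k)}$, so its expected regret there against any fixed channel is at most $\tau^{3/4}$. Summing over the users again gives $O(\tau^{-1/4})$ per round.

*Case 3: all other epochs.* There are at most $2J/\tau^2+1$ of them. Together with the last incomplete epoch, they contain $O(T/\tau)$ rounds.

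The exceptional events cost $O(T\tau^{-1/2})$ in total. Hence $\mathbb E[R(T)]=O(T\tau^{-1/4})$. ∎

## VI. Conclusions

We studied uncoordinated spectrum access with user-dependent rewards, arbitrary monotone congestion and any number of users. The minimax regret is $\tilde\Theta((\kappa T)^{2/3})$ for stochastic rewards, and also for adversarial rewards when a seed is shared. Without a seed, the exponent against an oblivious adversary lies between $1-1/(N-1)$ and $1-1/(440N)$, and we have not determined its exact value.

The polynomial factors in $N$ and $M$ are not optimized. Algorithm 1 enumerates all $M^K$ assignments, and the fixed seeds are obtained by an existence argument. Finally, Theorem 3 uses user-dependent rewards, so a rate below $T^{2/3}$ remains possible for user-independent rewards in the stochastic setting or with a shared seed.

## Appendix

### A. Standard inequalities

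Let $G_1,G_2,\dots$ be arbitrary real gain vectors on a finite set $S$. For a learner with distributions $\pi_t$ and step size $\eta$, consider $\max_{i\in S}\sum_t\big(G_t(i)-\langle G_t,\pi_t\rangle\big)$. For projected gradient ascent [16], this is at most
$$\frac1\eta+\frac\eta2\sum_t\|G_t\|_2^2.$$
For exponential weights started from the uniform distribution [17], it is at most
$$\frac{\log|S|}\eta+\frac\eta2\sum_t\|G_t\|_\infty^2.$$

We use Freedman's inequality [18] in the following form. Suppose martingale differences are bounded in absolute value by $b$, and their conditional variances sum to at most $v$. Then with probability at least $1-\delta$, every partial sum has absolute value at most $2\sqrt{v\log(2/\delta)}+2b\log(2/\delta)$.

### B. Two coupling lemmas

Both lemmas are standard, and we include their proofs for completeness.

**Lemma 7.** Let $p\propto e^{\Theta}$ and $p'\propto e^{\Theta'}$, with $\|\Theta-\Theta'\|_\infty\le\varepsilon$. Then $\Pr(\phi(p)\ne\phi(p'))\le\min\{1,2\varepsilon\}$ and $\|p-p'\|_1\le2\min\{1,2\varepsilon\}$.

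*Proof.* Conditioning on $E_a$ and integrating gives
$$\Pr\big(\phi(p)=\phi(p')=a\big)=\Big(\sum_{a'}\max\Big\{\frac{p(a')}{p(a)},\frac{p'(a')}{p'(a)}\Big\}\Big)^{-1}\ge e^{-2\varepsilon}p(a).$$
Summing over $a$ proves the first bound. The second is the coupling inequality. ∎

**Lemma 8.** Fix an algorithm that uses binary rewards. If two sequences of means of length $T$ differ by at most $T^{-2}$ in every entry, their expected regrets differ by at most $4N^2$.

*Proof.* The executions can be coupled so that all rewards agree, except with probability at most $N/T$. When they agree, the regrets differ by at most $2N/T$. Otherwise they differ by at most $2NT$. ∎
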